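# Stochastic Natural Strategic Ability Is Highly Undecidable against Natural Opponents with Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic NatPATL asks whether a coalition has a short list of condition-action rules that meets a probability threshold. We study it with recall, under the semantics defined by Berthon, Katoen, Mittelmann, and Murano. In that semantics, rules may use real probabilities, and the opponents play natural strategies of unbounded complexity, which see only state labels.

We prove that model checking a single coalition operator with a strict threshold is $\Sigma^1_1$-complete. Hardness holds for a fixed reachability formula and a two-agent game that is fixed except for one distribution. The only strategy the coalition needs is to toss the same coin in every round. We also classify the other single-operator cases, each of which is $\Pi^0_1$- or $\Sigma^0_2$-complete. The published upper bounds for recall therefore do not hold for this semantics.

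Finally, we construct a finite game in which 99% of all coin biases guarantee safety with probability at least 0.99, while no natural strategy with computable probabilities guarantees any positive lower bound.

## Introduction

Alternating-time temporal logic (Alur, Henzinger, and Kupferman 2002) and its probabilistic version PATL (Chen and Lu 2007) describe what coalitions of agents can enforce. The strategies behind such statements may be too complicated to use. *Natural strategies* (Jamroga, Malvone, and Murano 2019) address this by writing a strategy as a list of guarded actions and bounding its size.

Berthon et al. (2024) brought natural strategies to stochastic systems through the logics NatPATL and NatPATL\*. For deterministic coalition strategies, they report that model checking is in $\Delta_2^P$ and 2NEXPTIME, respectively. For behavioral (randomized) strategies, they report EXPSPACE and 3EXPSPACE. Their strongest lower bound is 2EXPTIME for both kinds of strategy, and they raise the question of lower bounds that tell the two kinds apart.

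Two features of their definitions matter here. First, the complexity of a strategy counts its guards but not its probabilities, so a strategy of constant complexity can contain any real number. Second, the opponents also play natural strategies, with no bound on complexity. They can follow arbitrarily long plans, but they cannot distinguish states with the same label. Together, these features allow the coalition to store an infinite object in the bias of a coin, and allow an opponent to challenge any finite part of that object.

**Contribution.** We determine how hard model checking is under these definitions, with recall. The main construction takes any computably enumerable set of integer polynomials. It produces a finite game in which a coin of bias $x$ wins exactly when all the polynomials are positive at $x$. If no coin wins, then no natural strategy of any complexity wins. This construction and its variants give the lower bounds of Table 1, and we prove matching upper bounds. In particular, deterministic and behavioral strategies are separated unconditionally.

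| Comparison | Deterministic, both logics | Behavioral, NatPATL | Behavioral, NatPATL\* |
|---|---|---|---|
| $\le$ | $\Pi^0_1$ | $\Pi^0_1$ | $\Sigma^0_2$ |
| $\ge$ | $\Pi^0_1$ | $\Sigma^0_2$ | $\Sigma^0_2$ |
| $<$ or $>$ | $\Pi^0_1$ | $\Sigma^1_1$ | $\Sigma^1_1$ |

*Table 1: Model checking one coalition operator, with recall, against natural opponents of unbounded complexity. Every entry is a completeness result.*

Neither the separation nor the need for uncomputable probabilities depends on exact thresholds. For NatPATL\*, behavioral values cannot be approximated even with an oracle for the halting problem, whereas deterministic values can (Theorem 6). Restricting the coalition to computable probabilities can lower a safety guarantee from $1-\varepsilon$ to $0$ (Theorem 9).

Table 1 contradicts the four upper bounds for recall stated by Berthon et al. (2024). Their proofs replace the natural opponents of their Definition 3 by opponents that observe the state, for instance by the controller of a Markov decision process (MDP). Example 1 shows that this changes the truth of formulas. Our lower bounds concern the semantics as defined, and say nothing about the variant with state-observing opponents. Model checking stays decidable without recall, with pairwise distinct labels, or with a bound on the opponents' complexity (Theorem 7).

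**Outline.** After related work and preliminaries, we recall the logics and introduce blind games. A small example comes next, followed by the main construction. We then derive the results on model checking and on the expressivity of real probabilities.

## Related Work

Verification of stochastic multi-agent systems has been studied for Probabilistic Strategy Logic (Aminof et al. 2019) and for memoryless agents with imperfect information (Belardinelli et al. 2023). Recent work considers perturbed transition probabilities (Berthon et al. 2026) and teams without shared randomness (Brice et al. 2026). We know of no published improvement on the lower bounds of Berthon et al. (2024) for NatPATL or NatPATL\*.

An opponent that sees nothing is in effect choosing the input of a probabilistic automaton. Emptiness for these automata is undecidable (Nasu and Honda 1969), even with a gap (Condon and Lipton 1989), and even if only the start distribution varies (Rote 2024). The $\Pi^0_1$ lower bounds in Table 1 are adaptations of this classical phenomenon. Emptiness is itself in $\Pi^0_1$, so no reduction from it gives the higher entries.

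We borrow several tools from that literature:

- encoding Diophantine equations in weighted automata (see Salomaa and Soittola 1978);
- turning signed weights into probabilities (Turakainen 1969);
- testing equality through a squared difference (Nasu and Honda 1969);
- amplifying a strict inequality into a gap (Gimbert and Oualhadj 2010; Fijalkow 2017).

That a real number in a finite probabilistic device can carry uncomputable information goes back to Rabin (1963). Periodicity of expansions in non-integer bases, which we exploit for the comparison $>$, is studied by Boker, Henzinger, and Otop (2015).

Brázdil et al. (2006) proved that strategy synthesis for MDPs with PCTL objectives is highly undecidable. Their result relies on infinite-memory strategies and branching-time objectives. Ours uses a strategy of constant size and one reachability constraint. Choosing a coin bias also resembles choosing a parameter of a parametric MDP. There the scheduler sees the state, and the problem is in NP for a fixed number of parameters (Winkler et al. 2019).

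## Preliminaries

**Concurrent game structures.** We use finite sets $Ag$, $Ac$ and $AP$ of agents, actions and propositions. A *CGS* $\mathcal G=(St,L,\delta,\ell)$ has a finite set $St$ of states and a labeling $\ell:St\to2^{AP}$. Agent $a$ has a non-empty set $L(s,a)$ of legal actions in state $s$. For each state and legal joint action, $\delta$ gives a distribution over successors. All transition probabilities are rational.

**Computability.** We write *c.e.* for computably enumerable. A set of integers $i$ is $\Pi^0_1$ if it is defined by $\forall m\,R(i,m)$ with $R$ decidable, and $\Sigma^0_2$ if it is defined by $\exists n\forall m\,R(i,n,m)$ with $R$ decidable. It is $\Sigma^1_1$ if it is defined by an existential quantifier over infinite sequences followed by an arithmetical formula. A $\Sigma^1_1$-hard set lies outside the arithmetical hierarchy. Hardness refers to computable many-one reductions.

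A *tree* is a non-empty prefix-closed set of finite sequences of positive integers. We use the following classical results.

- **(F1)** For every c.e. relation $R\subseteq\mathbb N^2$ there is an integer polynomial $D$ such that $R(e,N)$ holds iff $D(e,N,y_1,\dots,y_m)=0$ for some $y_1,\dots,y_m\in\mathbb N$ (Davis, Putnam, Robinson, and Matiyasevich; see Matiyasevich 1993).
- **(F2)** For every $\Sigma^1_1$ set $Z$ there are uniformly computable trees $\mathcal T_i$ such that $i\in Z$ iff $\mathcal T_i$ has an infinite branch. Some computable tree has an infinite branch but no hyperarithmetical one (Kleene; see Rogers 1967, Chapter 16).
- **(F3)** The first-order theory of the ordered field of reals is decidable and has effective quantifier elimination (Tarski 1951).

Fix a standard numbering $P_0,P_1,\dots$ of the c.e. subsets of $\mathbb Z[X]$. An index $e$ can be computed from any program that enumerates the set. Put

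$$\mathrm{Pos}(e)=\{x\in[0,1]: p(x)>0\text{ for all }p\in P_e\},$$

$$\mathrm{NN}(e)=\{x\in[0,1]: p(x)\ge0\text{ for all }p\in P_e\}.$$

## Natural Strategies and NatPATL

We follow Berthon et al. (2024). A *guard* is a regular expression whose letters are Boolean formulas over $AP$. A history *matches* a guard if it satisfies, position by position, some word of the guard of the same length. Matching depends only on the labels along the history.

A *behavioral natural strategy with recall* is a finite list of pairs $(r,\mu)$, where $r$ is a guard and $\mu$ is a real-valued distribution over actions. The support of $\mu$ must be legal at the end of every history that matches $r$. The last pair has guard $\top^*$ and prescribes one action that is legal everywhere; we assume that each agent has such an action. On a given history, the agent uses the first pair whose guard matches.

The *complexity* of a strategy is the number of symbols in its guards. The strategy is *deterministic* if all its supports are singletons. In the memoryless variant, guards are Boolean formulas about the current state. Strategies have recall unless we say otherwise.

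**Definition 1 (NatPATL and NatPATL\*).** NatPATL\* extends LTL with operators $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\psi$, where $C\subseteq Ag$, $k\in\mathbb N$, $d\in[0,1]$ is rational, and ${\bowtie}\in\{\le,<,>,\ge\}$. Such a formula holds in state $s$ if the agents of $C$ have natural strategies $\sigma$, each of complexity at most $k$, such that

$$\Pr\nolimits_s^{\sigma,\tau}(\psi)\bowtie d\quad\text{for all natural strategies }\tau\text{ of the other agents.}$$

NatPATL is the fragment in which temporal and coalition operators occur only in the combinations $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\mathbf X\varphi$ and $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}(\varphi_1\mathbf U\varphi_2)$. We use $\mathbf F$ and $\mathbf G$ as usual.

All our lower bounds use games of the following form.

**Definition 2 (Blind game).** A *blind game* is a CGS with two agents $a,b$ and an initial state $s_0$ such that:

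1. in every state, the legal actions of $a$ are $0$ and $1$, and those of $b$ form the same alphabet $B$;
2. every state with a non-empty label is absorbing;
3. $s_0$ is unlabeled and leads to a *start distribution*, whatever the agents do.

The move from $s_0$ is round 0, and the later moves are rounds $1,2,\dots$

The *coin* $\sigma_x$ is the strategy of $a$ whose first pair has guard $\top^*$ and plays $1$ with probability $x$, followed by the mandatory last pair. Its complexity $k_0$ does not depend on $x$. If $\top$ counts as one symbol, then $k_0=4$.

For $w\in B^\omega$, we write $\Pr^{\sigma,w}$ for the measure on plays from $s_0$ when $a$ follows $\sigma$ and $b$ plays $w_t$ in round $t\ge1$.

**Lemma 1.** *In a blind game:*

1. *Until a labeled state is reached, a natural strategy plays an ultimately periodic sequence of distributions that depends only on the round.*
2. *Every ultimately periodic $w\in B^\omega$ is played by a deterministic natural strategy of $b$.*
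3. *If $\tau$ plays the sequence $\mu_1\mu_2\cdots$, then $\Pr^{\sigma,\tau}=\mathbb E_w\Pr^{\sigma,w}$, where the letters $w_t\sim\mu_t$ are independent.*

*Proof.* The label sequences of the unlabeled histories are words over one letter. A guard defines a regular language of such words, hence an ultimately periodic set of lengths. This gives (1). For (2), use guards $\top^j$ for the initial part of $w$, and guards $\top^j\cdot(\top^p)^*$ for its periodic part, where $p$ is the period. For (3), actions have no effect once a labeled state is reached, so all letters of $b$ can be drawn in advance. ∎

A natural strategy $\sigma$ of $a$ thus has an ultimately periodic sequence of *biases* $x_1x_2\cdots$, where $x_t$ is the probability of playing $1$ in round $t$. A bias is *recurrent* if it occurs infinitely often. Every $\sigma$ has a recurrent bias, and each recurrent bias is used along an infinite arithmetic progression of rounds.

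Our games have two absorbing states: *goal*, labeled $g$, and *sink*, unlabeled. All other states are unlabeled unless stated. To *settle at* $z$ means to move to goal with probability $z$ and to sink otherwise.

## Motivating Example

**Example 1 (Only irrational coins win).** Let $B=\{0,1\}$. The game contains two inspectors, each of whom records one bit. In round 0, each inspector $i\in\{1,2\}$ tosses her own fair coin.

- On heads, she records the action of $a$ in round $i$.
- On tails, she watches $b$. In each round, until she has a record, she records the complement of $b$'s action with probability $1/2$.

When both have a record, the game moves to goal if the records agree, and to sink otherwise.

For a word $w$, let $\theta=\sum_t w_t2^{-t}$. Given $w$, the records are independent, and record $i$ equals $1$ with probability $\frac12+\frac12(x_i-\theta)$. Hence

$$\Pr\nolimits^{\sigma,w}(\mathbf Fg)=\tfrac12+\tfrac12(x_1-\theta)(x_2-\theta).$$

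Against a natural opponent, the coin $\sigma_x$ therefore obtains $\frac12+\frac12\mathbb E(x-\theta)^2$.

If $x$ is rational, $b$ plays its ultimately periodic binary expansion and holds this to $1/2$. Conversely, suppose that a natural opponent achieves $1/2$. Then $\theta=x$ almost surely. The letters $w_t$ are independent, so each of them has variance zero. They form a fixed word, which is ultimately periodic by Lemma 1, and so $x$ is rational.

Thus $\langle\!\langle a\rangle\!\rangle_{k_0}^{>1/2}\mathbf Fg$ holds, and $\sigma_x$ witnesses it exactly when $x$ is irrational. The formula would be false if $b$ were an unrestricted MDP controller, since such a controller can play the binary expansion of any $x_1$.

## Prescribing the Winning Coins

We first build a finite device that lets $b$ test any polynomial of $P_e$ at the bias of $a$'s coin.

**Lemma 2 (Tester).** *There exist*

- *a finite set $T$ and a finite alphabet $\Gamma$ containing a letter $\mathsf{idle}$,*
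- *rational stochastic matrices $A_\gamma^0,A_\gamma^1$ on $T$ for $\gamma\in\Gamma$, with $A^0_{\mathsf{idle}}=A^1_{\mathsf{idle}}=I$,*
- *a rational vector $o\in[-1,1]^T$, and*
- *rational distributions $\iota_e$ on $T$, computable from $e$,*

*with the following property. Put $A_\gamma(x)=(1-x)A^0_\gamma+xA^1_\gamma$, and for $u=\gamma_1\cdots\gamma_n$ put*

$$\kappa_e(u,x)=\iota_eA_{\gamma_1}(x)\cdots A_{\gamma_n}(x)\,o .$$

*Then, for all $e$ and all $x\in[0,1]$,*

$$x\in\mathrm{Pos}(e)\iff\forall u\in\Gamma^*\ \ \kappa_e(u,x)>0,$$

$$x\in\mathrm{NN}(e)\iff\forall u\in\Gamma^*\ \ \kappa_e(u,x)\ge0.$$

*Proof.* We code polynomials by integers, build a register machine, linearize it, and make it stochastic.

*Codes.* Define

$$p_0=0,\qquad p_{3N+1}=p_N+1,\qquad p_{3N+2}=p_N-1,\qquad p_{3N+3}=X\,p_N .$$

By Horner's rule, every integer polynomial is some $p_N$. By induction, $|p_N(x)|\le N$ on $[0,1]$. The relation $p_N\in P_e$ is c.e. in $(e,N)$. Let $D(e,N,y_1,\dots,y_m)$ represent it as in (F1), and put $Q=(N+1)D^2$.

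*Registers.* Take registers $(e,N,y_1,\dots,y_m,\rho)$, initially $(e,0,\dots,0,0)$. Besides $\mathsf{idle}$, which changes nothing, $\Gamma$ has the following letters:

$$\begin{aligned}
\mathsf{add}&:\ N\leftarrow3N+1,\quad \rho\leftarrow\rho+1;\\
\mathsf{sub}&:\ N\leftarrow3N+2,\quad \rho\leftarrow\rho-1;\\
\mathsf{mul}&:\ N\leftarrow3N+3,\quad \rho\leftarrow x\rho;\\
\mathsf{inc}_i&:\ y_i\leftarrow y_i+1\qquad(1\le i\le m).
\end{aligned}$$

The invariant $\rho=p_N(x)$ holds, and every value of $(N,y)\in\mathbb N^{m+1}$ is reachable. Let $f_e(u,x)$ be the value of $\rho+Q(e,N,y)$ after reading $u$.

If $D(e,N,y)=0$, then $f_e(u,x)=p_N(x)$ and $p_N\in P_e$. Every member of $P_e$ arises in this way. If $D(e,N,y)\ne0$, then $f_e(u,x)\ge-N+(N+1)=1$. So both equivalences hold with $f_e$ in place of $\kappa_e$.

*Linearization.* Let $v$ be the row vector that lists $\rho$ and all monomials in $e,N,y$ of degree at most $\deg Q$, including the monomial $1$. Affine substitutions do not increase degrees, so each letter acts as $v\leftarrow vM_\gamma(x)$ for a matrix $M_\gamma(x)$.

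All entries of these matrices are fixed integers, except for one entry $x$ in $M_{\mathsf{mul}}(x)$. Hence $M_\gamma(x)=(1-x)M_\gamma(0)+xM_\gamma(1)$. Also, $\rho+Q=v\phi$ for a fixed integer column vector $\phi$. The initial vector $v_e$ is non-zero, with non-negative integer entries.

*Probabilities.* Let $J$ index the entries of $v$, and put $T=(J\times\{+1,-1\})\cup\{\bot\}$. Choose an integer $K\ge1$ that bounds every $|\phi_i|$ and the $\ell_1$-norm of every row of every $M_\gamma(c)$, for $c\in\{0,1\}$.

For $\gamma\ne\mathsf{idle}$, the matrix $A^c_\gamma$ moves $(i,\eta)$ to $(j,\ \eta\cdot\operatorname{sgn}M_\gamma(c)_{ij})$ with probability $|M_\gamma(c)_{ij}|/K$. The remaining probability goes to $\bot$, which is absorbing. Set

$$o(i,\eta)=\eta\phi_i/K,\qquad o(\bot)=0,\qquad \iota_e(i,+1)=v_e(i)/\|v_e\|_1 .$$

For a distribution $\pi$ on $T$, write $\hat\pi(i)=\pi(i,+1)-\pi(i,-1)$. Then $\pi o=\hat\pi\phi/K$. For $\gamma\ne\mathsf{idle}$, replacing $\pi$ by $\pi A_\gamma(x)$ replaces $\hat\pi$ by $\hat\pi M_\gamma(x)/K$. If $u$ has $n$ letters other than $\mathsf{idle}$, it follows that

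$$\kappa_e(u,x)=\frac{f_e(u,x)}{\|v_e\|_1K^{n+1}} .$$

So $\kappa_e$ and $f_e$ have the same sign. ∎

**Definition 3.** Fix an objective $\Pr(\mathbf Fg)\bowtie d$. A strategy of $a$ *wins* if it meets the objective against every natural strategy of $b$. A blind game *realizes* $W\subseteq[0,1]$ for this objective if:

- every coin $\sigma_x$ with $x\in W$ wins;
- every natural strategy of $a$ with no recurrent bias in $W$ fails against some deterministic natural strategy of $b$.

In such a game, $\sigma_x$ wins iff $x\in W$. Moreover, for every $k\ge k_0$,

$$s_0\models\langle\!\langle a\rangle\!\rangle_k^{\bowtie d}\mathbf Fg\iff W\ne\emptyset. \tag{1}$$

**Theorem 1.** *From $e$ and a rational $\varepsilon\in(0,1)$, one can compute blind games such that:*

1. *$\mathcal G^{<}_e$ realizes $\mathrm{Pos}(e)$ for $\Pr(\mathbf Fg)<1/2$;*
2. *$\mathcal G^{\ge}_e$ realizes $\mathrm{NN}(e)\setminus\{0\}$ for $\Pr(\mathbf Fg)\ge1/2$;*
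3. *$\mathcal G^{>}_e$ realizes $\mathrm{Pos}(e)$ for $\Pr(\mathbf Fg)>1/2$;*
4. *$\mathcal G^{\le}_{e,\varepsilon}$ realizes $\mathrm{NN}(e)$ for $\Pr(\mathbf Fg)\le\varepsilon$. Moreover, against a natural strategy with a recurrent bias outside $\mathrm{NN}(e)$, deterministic natural strategies of $b$ bring $\Pr(\mathbf Fg)$ arbitrarily close to $1$.*

*In the first three games, only the start distribution depends on $e$.*

*Proof.* To *run the tester* means to move according to $A^c_\gamma$ when $a$ plays $c$ and $b$ plays $\gamma\in\Gamma$.

The following device handles strategies other than coins. Let $x$ be a recurrent bias of $\sigma$, used in an arithmetic progression of rounds $t_1<t_2<\cdots$. To *replay* an ultimately periodic word, $b$ plays its $i$-th letter in round $t_i$ and plays $\mathsf{idle}$ in all other rounds. The result is ultimately periodic, so a deterministic natural strategy plays it. Since $\mathsf{idle}$ acts as the identity, the tester evolves as it would on the original word against $\sigma_x$.

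**Part 1.** Let $B=\Gamma\cup\{\mathsf{stop}\}$. The game starts in $\iota_e$ and runs the tester. In state $q\in T$, the letter $\mathsf{stop}$ settles at $(1-o(q))/2$.

Against $\sigma_x$, a word without $\mathsf{stop}$ reaches goal with probability $0$. A word that begins with $u\,\mathsf{stop}$, where $u\in\Gamma^*$, does so with probability $\frac12-\frac12\kappa_e(u,x)$. If $x\in\mathrm{Pos}(e)$, this is below $1/2$ for every word, so $\sigma_x$ wins by Lemma 1(3).

If $\sigma$ has a recurrent bias $x\notin\mathrm{Pos}(e)$, choose $u$ with $\kappa_e(u,x)\le0$. Replaying $u\,\mathsf{stop}\,\mathsf{idle}^\omega$ defeats $\sigma$.

**Part 2.** Let $B=\Gamma\cup\{\mathsf{stop},\mathsf{wait}\}$. The game starts in $\iota_e$. In state $q\in T$:

- a letter of $\Gamma$ settles at $1/2$ with probability $1/2$, and otherwise runs the tester;
- $\mathsf{stop}$ settles at $(1+o(q))/2$;
- $\mathsf{wait}$ leads to a new state *door*.

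The game stays in door until $a$ plays $1$, and then moves to goal. For $x>0$ and $u\in\Gamma^*$,

$$\Pr\nolimits^{\sigma_x,w}(\mathbf Fg)=\begin{cases}\frac12&\text{if }w\in\Gamma^\omega,\\[2pt] \frac12+2^{-|u|-1}\kappa_e(u,x)&\text{if }w\text{ begins with }u\,\mathsf{stop},\\[2pt] \frac12+2^{-|u|-1}&\text{if }w\text{ begins with }u\,\mathsf{wait}.\end{cases}$$

So $\sigma_x$ wins for $x\in\mathrm{NN}(e)\setminus\{0\}$.

Let $\sigma$ have no recurrent bias in this set. Suppose first that it has a positive recurrent bias $x$. Then $\kappa_e(u,x)<0$ for some $u$. Replaying $u\,\mathsf{stop}\,\mathsf{idle}^\omega$ gives $\frac12+2^{-n-1}\kappa_e(u,x)<\frac12$, where $n$ is the number of letters played before $\mathsf{stop}$.

Otherwise, the biases of $\sigma$ are $0$ after some round $n$. The word $\mathsf{idle}^n\,\mathsf{wait}^\omega$ then gives $\frac12-2^{-n-1}$.

**Part 3.** In Part 2, the opponent obtains exactly $1/2$ by never stopping. We need to penalize every natural opponent who never stops, while letting an opponent stop arbitrarily late at no cost.

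Let $B=(\Gamma\cup\{\mathsf{stop}\})\times\{0,1\}$. Call the second component of the $t$-th letter its *digit* $\xi_t$. With probability $1/2$, the game runs as in Part 2 on the first components. With probability $1/2$, it runs the following *clock*.

Let $\lambda_t=2/3$ if no $\mathsf{stop}$ occurs in rounds $1,\dots,t$, and let $\lambda_t=1/2$ otherwise. The clock has two independent samplers. In round $t$, a sampler that is still empty stores $\xi_t$ with probability $1-\lambda_t$. When both are full, the game moves to goal if they agree, and to sink otherwise. This needs only finitely many states.

Given $w$, both samplers fill almost surely, and each stores $1$ with probability

$$\theta(w)=\sum_{t\ge1}\xi_t(1-\lambda_t)\prod_{i<t}\lambda_i .$$

They agree with probability $\frac12+2(\theta(w)-\frac12)^2$. Therefore

$$\Pr\nolimits^{\sigma_x,w}(\mathbf Fg)=\tfrac12+\left(\theta(w)-\tfrac12\right)^2+\Delta(w).$$

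Here $\Delta(w)=2^{-|u|-2}\kappa_e(u,x)$ if the first components begin with $u\,\mathsf{stop}$, where $u\in\Gamma^*$. If there is no $\mathsf{stop}$, then $\Delta(w)=0$.

Let $x\in\mathrm{Pos}(e)$. Both extra terms are then non-negative, and $\Delta(w)>0$ whenever $w$ contains $\mathsf{stop}$. Suppose that a natural strategy $\tau$ holds $\sigma_x$ to $1/2$. Then, almost surely, $\tau$ never stops and

$$\sum_{t\ge1}\xi_t\,\frac{2^{t-1}}{3^t}=\frac12 .$$

The digits are independent and the sum has variance zero, so each digit is almost surely constant. By Lemma 1(1), the digits are ultimately periodic, say with period $p$. Summing the geometric series shows that the left side is a rational number whose denominator divides $3^j(3^p-2^p)$ for some $j$. That denominator is odd, a contradiction. Hence $\sigma_x$ wins.

Now let $\sigma$ have a recurrent bias $x\notin\mathrm{Pos}(e)$, and choose $u$ with $\kappa_e(u,x)\le0$. On the first components, $b$ replays $u\,\mathsf{stop}\,\mathsf{idle}^\omega$. The first branch then reaches goal with probability at most $1/2$, and the values $\lambda_t$ are fixed.

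It remains to choose the digits. Put $z_0=1/2$, let $\xi_t=1$ iff $z_{t-1}\ge1/2$, and put

$$z_t=\begin{cases}(3z_{t-1}-\xi_t)/2&\text{if }\lambda_t=2/3,\\ 2z_{t-1}-\xi_t&\text{if }\lambda_t=1/2.\end{cases}$$

By induction, each $z_t$ is a dyadic rational in $[0,1)$. In both cases $z_{t-1}=(1-\lambda_t)\xi_t+\lambda_tz_t$, so telescoping gives $\theta(w)=z_0=1/2$.

From the $\mathsf{stop}$ onwards, each round removes one binary digit of $z_t$, so the digits are eventually $0$. The word is thus ultimately periodic, and it holds $\sigma$ to at most $1/2$.

**Part 4.** We combine the tester with the amplification idea of Gimbert and Oualhadj (2010) and Fijalkow (2017). Let $B=\Gamma\cup\{\mathsf{stop},\mathsf{commit}\}$. Besides $s_0$, goal and sink, the states are the pairs $(H,q)\in\{+1,-1\}\times T$ and a state *out*. The start distribution $\nu$ draws $H=-1$ with probability $\varepsilon$, and independently draws $q$ from $\iota_e$.

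In state $(H,q)$:

- a letter of $\Gamma$ runs the tester on $q$;
- $\mathsf{stop}$ keeps $H$ and redraws $q$ from $\iota_e$ with probability $(1+H\,o(q))/2$, and otherwise leads to out;
- $\mathsf{commit}$ leads to goal if $H=-1$, and to sink if $H=+1$.

In state out, $\mathsf{commit}$ restarts the game from $\nu$, and all other letters do nothing.

Fix a coin $\sigma_x$ and a word $w$, and cut $w$ after each $\mathsf{commit}$. A complete block has the form $u_1\,\mathsf{stop}\cdots u_n\,\mathsf{stop}\,u'\,\mathsf{commit}$, with $n\ge0$ and $u_i,u'\in\Gamma^*$. Conditioned on the game not having ended, the block starts from $\nu$. It ends in goal with probability $\varepsilon S_-$ and in sink with probability $(1-\varepsilon)S_+$, where

$$S_\pm=\prod_{i=1}^n\frac{1\pm\kappa_e(u_i,x)}2 .$$

If $x\in\mathrm{NN}(e)$, then $S_-\le S_+$ in every block. Weight each block by the probability that the game is still running at its start, and sum. This gives

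$$(1-\varepsilon)\Pr(\mathbf Fg)\le\varepsilon\Pr(\text{sink is reached})\le\varepsilon\,(1-\Pr(\mathbf Fg)).$$

So $\Pr(\mathbf Fg)\le\varepsilon$ for every word, and $\sigma_x$ wins.

If $\sigma$ has a recurrent bias $x\notin\mathrm{NN}(e)$, choose $u$ with $\kappa=\kappa_e(u,x)<0$. Replaying $((u\,\mathsf{stop})^n\,\mathsf{commit})^\omega$ reaches goal with probability

$$\frac{\varepsilon(1-\kappa)^n}{\varepsilon(1-\kappa)^n+(1-\varepsilon)(1+\kappa)^n},$$

which tends to $1$ as $n\to\infty$. ∎

The winning coins win against all behavioral natural opponents, while the refuting opponents are deterministic. The lower bounds below therefore hold whether or not the opponents may randomize.

## Model Checking Complexity

**Definition 4.** The *model checking problem* asks whether a given state of a CGS satisfies a given state formula. The *single-operator problem* is its restriction to formulas $\langle\!\langle C\rangle\!\rangle_k^{\bowtie d}\psi$ in which $\psi$ has no coalition operator.

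In the upper bounds, we let the atoms of $\psi$ denote arbitrary given sets of states, while guards still see only $AP$. This will allow us to handle nested formulas.

Fix a single-operator instance. The *skeleton* of a tuple of natural strategies consists of its guards and the supports of its distributions. Legality of a skeleton is an emptiness question for regular languages, so it is decidable. We can list the finitely many skeletons $\alpha$ available to the coalition. We can also enumerate the skeletons $\beta_1,\beta_2,\dots$ of the opponents.

Let $X_\alpha$ be the set of tuples of distributions with exactly the supports of $\alpha$, and similarly for $X_\beta$. Put

$$W_{\alpha,\beta}=\{\mathbf x\in X_\alpha:\ \Pr\nolimits^{\mathbf x,\mathbf y}(\psi)\bowtie d\text{ for all }\mathbf y\in X_\beta\}.$$

The formula holds exactly when

$$\bigcap_nW_{\alpha,\beta_n}\ne\emptyset\quad\text{for some }\alpha. \tag{2}$$

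**Lemma 3.** *A quantifier-free definition of $W_{\alpha,\beta}$ over the reals, with rational coefficients, can be computed. If $\bowtie$ is non-strict, then $W_{\alpha,\beta}$ is closed in $X_\alpha$.*

*Proof.* Take the product of the CGS with deterministic automata for all guards of $\alpha$ and $\beta$ and with a deterministic parity automaton for $\psi$. This is a finite Markov chain whose transition probabilities are polynomials in $(\mathbf x,\mathbf y)$. Its graph is the same throughout $X_\alpha\times X_\beta$.

The probability of $\psi$ is the probability of reaching an accepting bottom component. It is given by a non-singular linear system whose shape depends only on the graph (Baier and Katoen 2008, Chapter 10). By Cramer's rule, it is a computable rational function that is continuous on $X_\alpha\times X_\beta$. The first claim follows from (F3), and the second from continuity. ∎

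**Theorem 2.** *With deterministic natural strategies for the coalition, the single-operator problem for NatPATL and for NatPATL\* is $\Pi^0_1$-complete, for each comparison.*

*Proof.* Each of the finitely many sets $X_\alpha$ is a single point. By Lemma 3, condition (2) is a finite disjunction of $\Pi^0_1$ statements.

For hardness, take a Turing machine and let $P_e$ be $\{-1\}$ if it halts and empty otherwise. Use the game of Theorem 1 for the given comparison, with $\varepsilon=1/2$. If the machine halts, the realized set is empty and no natural strategy wins. Otherwise the realized set contains $1$, and the deterministic strategy $\sigma_1$ wins. ∎

**Theorem 3.** *With behavioral natural strategies for the coalition, the single-operator problem is:*

1. *in $\Sigma^1_1$ for NatPATL\*;*
2. *in $\Sigma^0_2$ for NatPATL\* with a non-strict comparison;*
3. *in $\Pi^0_1$ for NatPATL with the comparison $\le$.*

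*Proof.* (1) By Lemma 3, the statement $\forall n\ \mathbf x\in W_{\alpha,\beta_n}$ is arithmetical in the instance and the binary expansions of $\mathbf x$. Condition (2) quantifies existentially over these expansions.

(2) Let $K_{\alpha,m}$ consist of the tuples in $X_\alpha$ whose non-zero probabilities are all at least $1/m$. These sets are compact and cover $X_\alpha$. By Lemma 3 and compactness, condition (2) is equivalent to

$$\exists\alpha,m\ \forall n:\quad K_{\alpha,m}\cap W_{\alpha,\beta_1}\cap\dots\cap W_{\alpha,\beta_n}\ne\emptyset .$$

The inner condition is decidable by (F3).

(3) The closure $\overline X_\alpha$ consists of the tuples whose supports are contained in those of $\alpha$. These are legal strategies with the same guards. Let $V_{\alpha,\beta}$ be the set of $\mathbf x\in\overline X_\alpha$ that meet the threshold against all of $X_\beta$. It is a finite union of sets $W_{\alpha',\beta}$, so it is effectively definable.

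For a next or until formula, $\Pr(\psi)$ is the supremum over $j$ of the probability that $\psi$ is witnessed within $j$ steps. Each of these probabilities is a polynomial in $\mathbf x$ on all of $\overline X_\alpha$. The condition $\Pr(\psi)\le d$ is therefore closed, and $V_{\alpha,\beta}$ is compact.

So the formula holds iff, for one of the finitely many $\alpha$, every finite intersection of the sets $V_{\alpha,\beta_n}$ is non-empty. By (F3), this is a $\Pi^0_1$ condition. ∎

We now come to the main lower bound.

**Theorem 4.** *Fix any $k\ge k_0$. With behavioral natural strategies, model checking the formula $\langle\!\langle a\rangle\!\rangle_k^{>1/2}\mathbf Fg$ is $\Sigma^1_1$-hard, even on blind games that differ only in their start distribution. The same holds with $<$ in place of $>$.*

*Proof.* Continued fractions give a bijection between the irrationals of $(0,1)$ and the infinite sequences of positive integers. For a non-empty sequence $\mathbf n=(n_1,\dots,n_j)$, let $I_{\mathbf n}$ be the closed interval with rational endpoints $[0;n_1,\dots,n_j]$ and $[0;n_1,\dots,n_j+1]$. An irrational lies in $I_{\mathbf n}$ iff its expansion begins with $\mathbf n$.

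Given a computable tree $\mathcal T$, let $P_e$ consist of the following polynomials, scaled by positive integers to clear denominators:

- $(X-r)^2$, for every rational $r\in[0,1]$;
- $(X-l)(X-r)$, for every $\mathbf n\notin\mathcal T$, where $I_{\mathbf n}=[l,r]$.

The first family removes exactly the rationals from $\mathrm{Pos}(e)$. The second removes exactly the intervals $I_{\mathbf n}$ with $\mathbf n\notin\mathcal T$. Hence $\mathrm{Pos}(e)$ is the set of irrationals in $(0,1)$ whose expansion is an infinite branch of $\mathcal T$.

By Theorem 1 and equivalence (1), the formula holds in $\mathcal G_e^{>}$ iff $\mathcal T$ has an infinite branch. The same is true for $<$ in $\mathcal G_e^{<}$. The index $e$ is computable from a program for $\mathcal T$, so (F2) completes the proof. ∎

**Theorem 5.** *Fix any $k\ge k_0$. With behavioral natural strategies, model checking is $\Sigma^0_2$-hard for $\langle\!\langle a\rangle\!\rangle_k^{\ge1/2}\mathbf Fg$ and for $\langle\!\langle a\rangle\!\rangle_k^{\le1/2}\mathbf G\neg g$. It is $\Pi^0_1$-hard for $\langle\!\langle a\rangle\!\rangle_k^{\le1/2}\mathbf Fg$.*

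*Proof.* The first two formulas are equivalent. Consider a statement $\exists n\forall m\,R(i,n,m)$ with $R$ decidable. The open intervals $J_n=(2^{-n-1},2^{-n+1})$, for $n\ge0$, cover $(0,1]$. The point $2^{-n}$ lies in $J_n$ and in no other interval of the family.

Whenever some $m$ with $\neg R(i,n,m)$ is found, enumerate $(2^{n+1}X-1)(2^nX-2)$ into $P_e$. This polynomial is negative exactly on $J_n$. So $\mathrm{NN}(e)\setminus\{0\}$ is non-empty iff some $J_n$ is never removed, that is, iff $\exists n\forall m\,R(i,n,m)$. Now apply equivalence (1) to $\mathcal G_e^{\ge}$.

For the last formula, the reduction in Theorem 2 applies unchanged. ∎

Theorems 2–5 establish Table 1. Nesting operators does not raise the Turing degree.

**Corollary 1.** *Model checking full NatPATL, or full NatPATL\*, is Turing equivalent to the halting problem for deterministic coalition strategies. For behavioral coalition strategies, it is Turing equivalent to a $\Sigma^1_1$-complete set.*

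*Proof.* Evaluate the state subformulas from the inside out, with one single-operator query for each state and coalition subformula. Theorems 2 and 3 bound the queries. Theorems 2 and 4 give the converse reductions. ∎

The separation between the two kinds of strategy survives approximation. Define the *value* of $\psi$ as $\inf_\sigma\sup_\tau\Pr^{\sigma,\tau}(\psi)$. Here $\sigma$ ranges over the coalition's natural strategies of complexity at most $k$, and $\tau$ over all natural strategies of the opponents.

**Theorem 6.** *There is a fixed NatPATL\* path formula $\psi$ with the following property. For every $k\ge k_0$ and rational $\varepsilon\in(0,1)$, it is $\Sigma^0_2$-hard to distinguish blind games of behavioral value at most $\varepsilon$ from those of behavioral value $1$. In contrast, deterministic values can be computed to any precision with an oracle for the halting problem.*

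*Proof.* Take $e$ from the proof of Theorem 5. Extend $\mathcal G^{\le}_{e,\varepsilon}$ by a letter $\mathsf{wait}$, which leads from out and from every $(H,q)$ to a new state door. The game stays in door until $a$ plays $1$, and then moves to a new absorbing state labeled $h$. The formula $\chi=\neg h\wedge\langle\!\langle a\rangle\!\rangle^{>0}_{k_0}\mathbf Xh$ holds exactly in door. Put $\psi=\mathbf Fg\vee\mathbf{FG}\chi$.

Suppose that $x\in\mathrm{NN}(e)\setminus\{0\}$. Under $\sigma_x$, the event $\mathbf{FG}\chi$ has probability $0$. The block argument of Theorem 1(4), applied to the blocks completed before the first $\mathsf{wait}$, gives $\Pr(\mathbf Fg)\le\varepsilon$. So the value is at most $\varepsilon$.

Suppose instead that $\mathrm{NN}(e)\setminus\{0\}$ is empty. If $\sigma$ has a positive recurrent bias, then $b$ brings $\Pr(\mathbf Fg)$ arbitrarily close to $1$ as in Theorem 1(4). Otherwise, the biases of $\sigma$ are $0$ after some round $n$, and $\mathsf{idle}^n\,\mathsf{wait}^\omega$ gives $\Pr(\mathbf{FG}\chi)=1$. So the value is $1$.

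A deterministic coalition has finitely many strategies. Its value is thus at most $d$ iff $\langle\!\langle C\rangle\!\rangle_k^{\le d}\psi$ holds. Corollary 1 and bisection give the last claim. ∎

The lower bounds need recall, repeated labels, and unbounded opponents. Removing any one of the three restores decidability.

**Theorem 7.** *Model checking NatPATL\*, with deterministic or behavioral coalition strategies, is decidable in each of these cases:*

1. *the opponents' complexity has a given bound;*
2. *all natural strategies are memoryless;*
3. *the labeling $\ell$ is injective.*

*Proof.* It suffices to compute, for each $\alpha$, finitely many opponent skeletons that yield the same intersection in (2). Lemma 3 and (F3) then decide each operator.

In case 1 there are only finitely many skeletons. In case 2, every strategy is equivalent to one with a single rule per label, followed by the last pair.

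In case 3, take the product of the CGS with deterministic automata for the guards of $\alpha$ and a deterministic parity automaton for $\psi$. For each $\mathbf x\in X_\alpha$, this is an MDP controlled jointly by the opponents. Its states and actions do not depend on $\mathbf x$. In a finite MDP, the least and greatest probabilities of a parity objective are attained by deterministic memoryless policies (Chatterjee, Jurdziński, and Henzinger 2004), and there are finitely many such policies.

Because $\ell$ is injective, the histories on which such a policy prescribes a given action to a given agent are described by a computable guard. Each policy is therefore a tuple of deterministic natural strategies, and their skeletons suffice. ∎

## Expressivity of Real Probabilities

One might try to make natural strategies finitely describable by allowing only rational, algebraic, or computable probabilities. Each of these restrictions changes what a coalition can achieve, and a larger complexity bound does not compensate.

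**Theorem 8.** *For the objective $\Pr(\mathbf Fg)>1/2$:*

1. *There is a blind game in which $\sigma_x$ wins iff $x$ is transcendental, and no natural strategy with algebraic probabilities wins.*
2. *There is a blind game in which some coin wins, and no natural strategy with hyperarithmetical probabilities wins.*

*Proof.* For (1), use $\mathcal G_e^{>}$ with $P_e=\{p^2:0\ne p\in\mathbb Z[X]\}$.

For (2), apply the construction of Theorem 4 to a computable tree that has an infinite branch but no hyperarithmetical one, as given by (F2). Some coin wins. Every winning strategy has a recurrent bias in $\mathrm{Pos}(e)$. The continued fraction of that bias is computable from it and is a branch of the tree. So the bias is not hyperarithmetical. ∎

The loss from using computable probabilities can be almost total, even when almost every coin is good.

**Theorem 9.** *For every rational $\varepsilon\in(0,1)$, there is a blind game with both of these properties:*

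1. *The set of $x$ for which $\sigma_x$ guarantees $\Pr(\mathbf G\neg g)\ge1-\varepsilon$ against all natural opponents has Lebesgue measure at least $1-\varepsilon$.*
2. *Every natural strategy $\sigma$ with computable probabilities, of any complexity, has $\inf_\tau\Pr^{\sigma,\tau}(\mathbf G\neg g)=0$, where $\tau$ ranges over natural opponents.*

*Proof.* Let $\Phi_0,\Phi_1,\dots$ enumerate the partial computable functions from $\mathbb Q$ to $\mathbb Q$. A real $x$ is computable if some $\Phi_i$ satisfies $|\Phi_i(\eta)-x|<\eta$ for every rational $\eta>0$. We use the standard cover of the computable reals by intervals of small total length.

Put $\eta_i=\varepsilon2^{-i-2}$. If $\Phi_i(\eta_i)$ halts with value $q_i$, enumerate into $P_e$ the polynomial $(X-q_i)^2-\eta_i^2$, with denominators cleared. It is negative exactly on an open interval of length $2\eta_i$.

These intervals have total length at most $\varepsilon$, and they contain every computable real. So $\mathrm{NN}(e)$ has measure at least $1-\varepsilon$ and no computable member. Both claims now follow from Theorem 1(4) for $\mathcal G^{\le}_{e,\varepsilon}$. ∎

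## Conclusion

With recall and natural opponents of unbounded complexity, the lower bound for NatPATL rises to $\Sigma^1_1$. For a single coalition operator it can rise no further, even in NatPATL\*. Deterministic coalitions stay at $\Pi^0_1$, so the additional hardness comes from the real probabilities that the complexity measure does not count.

The results separate two choices in the design of the logic. Restricting the coalition's probabilities changes its abilities (Theorems 8 and 9), but even deterministic coalitions leave the problem undecidable (Theorem 2). Bounding the opponents, or letting labels identify states, does give decidability (Theorem 7).

Our games have a fixed number of states, but that number comes from a universal Diophantine equation and is large. We leave open how few states must share a label for $\Sigma^1_1$-hardness to hold.
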